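# Sampled-data sliding mode control with nearly minimal input variation under measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chattering of a digital sliding mode controller can be measured by the total variation of its input. We study this quantity when the measurements are noisy. The plant has one input, any relative degree $r$, and an unknown time-varying gain between known positive bounds. It starts on the sliding manifold. The noise has a known bound $\nu$, the matched disturbance is bounded by $\alpha$, and the timestep satisfies $\alpha h^r\le\nu$. For each $\rho\in(1,2]$, an output feedback is constructed whose input varies at most $\rho$ times as much as the disturbance, whatever the noise. On a fixed horizon its accuracy is of order $(\rho-1)^{-r}\nu\ln(1/\nu)$ as $\nu\to0$. No causal controller with the same variation bound achieves a better order. The construction is also compared with anticipative inputs and shown to tolerate sufficiently fast linear actuators. For $r=1$ and a known gain, the leading constant of the optimal accuracy is found exactly.

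## 1 Introduction

An explicit discretization of a sliding mode controller makes the input switch at the sampling rate. The implicit discretization [1, 2] removes this numerical chattering. For relative degree one, Huber, Acary and Brogliato [3] made the statement quantitative. For a smooth disturbance, the implicit input converges to the ideal continuous-time input, and so does its total variation [3, Propositions 3 and 4]. They also explored by simulation the compromise between input variation and output error. Their analysis assumes a known input gain and exact measurements. A related measure of chattering appears in [4].

Implicit and low-chattering schemes have since been developed for the super-twisting algorithm [5], relative degree two [6], differentiators of any order [7] and homogeneous controllers [8]. In these works, freedom from chattering is a property of the noise-free loop. The guarantees under noise that we know of bound the error, as in the classical accuracy $\mathcal O(\nu+h^r)$ of high-order sliding modes [9]. They do not bound the variation of the input by that of the disturbance.

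A scalar example shows the difficulty. For $\dot\sigma=u+\xi$ with $|\xi|\le\alpha$ and $\sigma(0)=0$, the implicit controller is $u_k=-\operatorname{proj}_{[-\alpha,\alpha]}(y_k/h)$, where $y_k$ is the measured value of $\sigma(kh)$. Without noise, $-u_k$ is the mean of $\xi$ over the previous period, so $u$ varies no more than $\xi$. Now take $\xi=0$ and the noise $(-1)^k\alpha h/2$. Then $u_k=-(-1)^k\alpha$ for all $k\ge1$. A noise that vanishes with $h$ restores chattering at full amplitude.

We ask whether some controller avoids this, and at what price. The systems considered are
$$
\begin{cases}
\sigma^{(r)}(t)=g(t)\,\big(u(t)+\xi(t)\big),\\
\sigma(0)=\dots=\sigma^{(r-1)}(0)=0,\\
y(t)=\sigma(t)+n(t),\quad t\in h\mathbb N,
\end{cases}\tag{1}
$$
with scalar signals. A *controller* is any deterministic rule that computes from $y(0),\dots,y(kh)$ the value held by $u$ on $[kh,(k+1)h)$. The ideal input, or equivalent control, is $-\xi$. Suppose that $1\le g\le\chi$, $|\xi|\le\alpha$, $|n|\le\nu$ and $\alpha h^r\le\nu$, and write $\operatorname{Var}^T$ for the variation up to time $T$. For each $\rho\in(1,2]$ we construct a controller such that, for all such data and all $T$,
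$$
\operatorname{Var}^T(u)\le\rho\operatorname{Var}^T(\xi),\qquad
|\sigma(T)|\le \frac{C\,\nu}{(\rho-1)^r}\,\ln\Big(2+\frac{\alpha T^r}{\nu}\Big),
$$
with $C=C(r,\chi)$ (Theorem 1). The first bound contains neither the noise nor the timestep. When $\alpha T^r/\nu$ is large, the second is optimal up to the value of $C$ (Theorem 2). For $r=\chi=1$ we identify the optimal leading constant (Theorem 3).

Several ideas come from earlier work. The play operator [10] follows a noisy signal causally without adding variation. The taut string [11] does the same for a derivative, but uses future data; causal pursuit of a Wiener path with a quadratic cost is studied in [12]. Estimates that are at least as smooth as the unknown signal go back to [13], and multiscale tests with restarts are used in [14]. Our change of time scale resembles the zooming of [15]. The partition in Lemma 2 follows the proof of the Gagliardo–Nirenberg inequality [16]. Lower bounds based on indistinguishable signals are standard, see for instance [17]. The randomized rounding in Theorem 3 is a classical device, used for example in [18].

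Sections 2 and 3 build the two parts of the controller, and Section 4 analyses the closed loop. Section 5 gives the limits that apply to all controllers.

**Notations.** We set $q=1+1/r$ and $\ell_0=(\nu/\alpha)^{1/r}$, and **assume throughout that $h\le\ell_0$**. Inputs and disturbances are right-continuous and vanish for $t<0$. The variation measure of $f$ is $|df|$, and $\operatorname{Var}^T(f)=|df|([0,T])$, which includes the initial jump $|f(0)|$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and $\chi$ and may change from line to line. With $\nabla_\ell f(t)=f(t)-f(t-\ell)$, one has
$$
\nabla_\ell^{\,l}f(t)=\int_{[0,\ell]^l}f^{(l)}(t-\theta_1-\dots-\theta_l)\,d\theta. \tag{2}
$$
Thus $\ell^{-l}\nabla^l_\ell f(t)$ is a weighted mean of $f^{(l)}$ on $(t-l\ell,t)$.

**Definition 1.** The data $(g,\xi,n)$ are *admissible* if $g$ is measurable with $1\le g\le\chi$, $\xi$ has locally bounded variation with $|\xi|\le\alpha$, and $|n|\le\nu$.

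**Definition 2.** A controller is *$(\rho,b)$-chattering-free* on $[0,T]$ if
$$\operatorname{Var}^T(u)\le\rho\operatorname{Var}^T(\xi)+b$$
for all admissible data. Its *accuracy* is the supremum of $|\sigma(t)|$ over $t\le T$ and all admissible data. The infimum of the accuracies of such controllers is denoted by $E(\rho,b,T)$.

## 2 The equivalent part of the control

The input has the form $u=v-p$. The signal $p$ estimates $\xi$, and it moves only when the measurements prove that $\xi$ has been at least as far. The correction $v$ brings $\sigma$ back towards zero. In this section $v$ is any signal that is constant between sampling instants and whose past is known to the controller.

Start with $p=0$. At a sampling instant $t$, let $t'$ be the last earlier instant at which $p$ changed, with $t'=0$ if there is none. For each $\ell\in\{h,2h,4h,\dots\}$ with $r\ell\le t-t'$, let $K_\ell$ be the smallest interval containing $v(s)$ and $\chi v(s)$ for all $s\in[t-r\ell,t)$. Test whether
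$$
\operatorname{dist}\big(\ell^{-r}\nabla_\ell^r y(t),\,K_\ell\big)\ \ge\ (2^r+\chi)\,\nu\ell^{-r}. \tag{3}
$$
If no $\ell$ satisfies (3), keep $p$. Otherwise take the smallest one that does. Increase $p$ by $\nu\ell^{-r}$ if $\ell^{-r}\nabla^r_\ell y(t)$ lies above $K_\ell$, and decrease it by the same amount if it lies below.

**Lemma 1.** *For admissible data, $|p|\le\alpha$ and $\operatorname{Var}^T(p)\le\operatorname{Var}^T(\xi)$ for all $T$.*

*Proof.* Consider an increase at time $t$. On $(t-r\ell,t)$ the signal $p$ is constant and $gv\in K_\ell$. The noise contributes at most $2^r\nu$ to $\nabla^r_\ell y$. By (2) and (3), a weighted mean of $g(\xi-p)$ on this window is at least $\chi\nu\ell^{-r}$. Hence $\xi-p\ge\nu\ell^{-r}$ somewhere in the window. Decreases are symmetric.

Let $p_0=0,p_1,p_2,\dots$ be the successive values of $p$. The windows are disjoint, so we obtain values $\xi_1,\xi_2,\dots$ of $\xi$, taken at increasing times, such that $p_i$ lies between $p_{i-1}$ and $\xi_i$. This gives $|p_i|\le\alpha$. With $\xi_0=0$, it also gives
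$$
|p_i-p_{i-1}|+|\xi_i-p_i|=|\xi_i-p_{i-1}|\le|\xi_i-\xi_{i-1}|+|\xi_{i-1}-p_{i-1}|. \tag{4}
$$
Summing over the changes up to time $T$ proves the lemma. ∎

The next lemma shows that the part of the disturbance left uncompensated is small in $L^q$.

**Lemma 2.** *For admissible data there are measurable functions $\tilde g$ and $z$ with*
$$
\sigma^{(r)}=\tilde g\,v+z,\qquad \chi^{-1}\le\tilde g\le\chi^2,\qquad |z|\le2\chi\alpha, \tag{5}
$$
*such that, for all $T$,*
$$
\int_0^T|z|^q\le C\nu^{1/r}\big(\operatorname{Var}^T(\xi)+\operatorname{Var}^T(v)\big). \tag{6}
$$

*Proof.* Let $\gamma(t)\in[\chi^{-1},\chi]$ minimize $|u(t)+\xi(t)-\gamma v(t)|$, with $\gamma=1$ when $v=0$. Let $\zeta(t)$ be the minimum. Then $\zeta\le|\xi-p|\le2\alpha$. Thus (5) holds with $\tilde g=g\gamma$ and $|z|\le\chi\zeta$.

Set $\mu=|d\xi|+|dp|+|dv|$. We claim that, for every bounded open interval $I\subset(0,\infty)$,
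$$
\mu(I)\,|I|^r\le\nu\quad\Longrightarrow\quad\zeta\le C\nu|I|^{-r}\ \text{ on } I. \tag{7}
$$
If $|I|<16rh$, this follows from $\zeta\le2\alpha\le2\nu h^{-r}$.

Let $|I|\ge16rh$. The signal $p$ changes at most once in $I$. Indeed, a second change would use some $\ell<|I|$ and have size $\nu\ell^{-r}>\mu(I)$. So $p$ is constant on an open subinterval $I'$ of length at least $|I|/2$. Let $t$ be the last sampling instant in $I'$, and let $\ell$ be the largest number $2^ih$ with $r\ell\le|I|/4$. Then $[t-r\ell,t]\subset I'$ and $\ell\ge|I|/(8r)$. The test (3) was therefore performed for this pair $(t,\ell)$ and was not satisfied.

Fix $s\in I$. On $I$, the signals $v$ and $u+\xi$ differ from their values at $s$ by at most $\mu(I)\le\nu|I|^{-r}$. Let $\bar g\in[1,\chi]$ be the mean of $g$ for the weight in (2). The failure of (3) shows that $\bar g\,(u+\xi)(s)$ is within $C\nu|I|^{-r}$ of the segment with endpoints $v(s)$ and $\chi v(s)$. Dividing by $\bar g$ gives (7).

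Now partition $[0,T]$ backwards. Put $a_0=T$. While $a_i>0$, let $a_{i+1}$ be the least $a\in[0,a_i)$ such that $\mu((a,a_i))(a_i-a)^r\le\nu$. Write $I_i=(a_{i+1},a_i)$ and $m_i=\mu([a_{i+1},a_i))$.

If $a_{i+1}>0$, minimality gives $m_i|I_i|^r\ge\nu$. Hence the partition is finite, and (7) gives $\zeta\le Cm_i$ on $I_i$. If $a_{i+1}=0$, then $\zeta\le|\xi-p|\le m_i$ on $I_i$. In both cases, applying (7) to the factor $\zeta^{1/r}$,
$$
\int_{I_i}\zeta^q\le|I_i|\cdot Cm_i\cdot\nu^{1/r}|I_i|^{-1}=C\nu^{1/r}m_i .
$$
Summing and using Lemma 1 yields (6). ∎

## 3 The corrective part of the control

In this section we use only (5), the zero initial state and $|n|\le\nu$. The aim is to bound the variation of $v$ by a small multiple of $\int|z|^q$.

### 3.1 A linear law at a fixed time scale

Let $J$ be the $r\times r$ upper shift matrix, and let $e_1,\dots,e_r$ be the standard basis. Since $(J,e_r)$ is controllable, the Riccati equation $J^TP+PJ-Pe_re_r^TP+I=0$ has a symmetric positive-definite solution [19]. Put $k=\frac\chi2e_r^TP$ and $J_\gamma=J-\gamma e_rk$. Then
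$$
J_\gamma^TP+PJ_\gamma\le-I\qquad\text{for all }\gamma\ge\chi^{-1}. \tag{8}
$$

Fix an integer $N$, a scale $\tau$ that is a positive multiple of $rNh$, a sampling instant $s$ and an affine reference $\psi$. Divide the time after $s$ into blocks of length $\tau/N$. The *linear law* sets $v=0$ on the first block. On a later block starting at $t$, it sets
$$
v=-\tau^{-r}k\hat x,\qquad \hat x_{l+1}=(rN)^l\,\nabla^l_{\tau/(rN)}(y-\psi)(t),\quad 0\le l<r. \tag{9}
$$

**Lemma 3.** *There are $N$, $C$ and $\omega>0$, depending only on $r$ and $\chi$, with the following property. As long as the linear law is applied, the vector $x=(\sigma-\psi,\tau\dot\sigma,\dots,\tau^{r-1}\sigma^{(r-1)})$ satisfies*
$$
\|x(t)\|\le C\Big(e^{-\omega(t-s)/\tau}\|x(s)\|+\nu+\tau|\dot\psi|+\tau^{r-1}\int_s^t|z|\Big).
$$

*Proof.* By a change of time we may take $s=0$ and $\tau=1$. Then
$$\dot x=Jx+e_r(\tilde gv+z)-e_1\dot\psi .$$
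Let $\delta=1/N$, $x_i=x(i\delta)$ and $X_i=(x_i^TPx_i)^{1/2}$. Let $v_i$ be the input on block $i$, and put $D_i=|v_i+kx_i|$ and $w_i=\int_{i\delta}^{(i+1)\delta}(|z|+|\dot\psi|)$. For the moment, constants without a subscript are independent of $\delta$.

By Grönwall's inequality, $\|x(t)-x_i\|\le C(\delta X_i+\delta D_i+w_i)$ on block $i$, where the integral $w_i$ may be stopped at $t$. If $\gamma_i$ is the mean of $\tilde g$ on the block, it follows that
$$
\|x_{i+1}-(I+\delta J_{\gamma_i})x_i\|\le C(\delta^2X_i+\delta D_i+w_i).
$$
By (8), there is $\omega>0$, independent of $\delta$, such that
$$
X_{i+1}\le(1-2\omega\delta+C\delta^2)X_i+C\delta D_i+Cw_i .
$$
By (2), each component of the estimate $\hat x$ used on block $i+1$ is a mean of the same component of $x$ over the closed block $i$, up to an error $|\dot\psi|+C_\delta\nu$. Therefore
$$
D_{i+1}\le C(\delta X_i+\delta D_i+w_i+|\dot\psi|)+C_\delta\nu .
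$$
For $\delta$ small enough, $W_i=X_i+\sqrt\delta\,D_i$ thus satisfies
$$
W_{i+1}\le(1-\omega\delta)W_i+C_\delta(w_i+|\dot\psi|+\nu).
$$
Fix such a $\delta$ and iterate, noting that $D_0\le CX_0$. The estimate inside a block covers the remaining times. ∎

### 3.2 Adaptation of the time scale

At a fixed scale, noise keeps the input (9) moving for ever. We therefore slow the law down while it succeeds, and speed it up only when it fails.

The parameters are a threshold $\varepsilon\ge\Lambda_0\nu$ and a maximal scale $H$ with $(\varepsilon/\alpha)^{1/r}\le H\le\infty$. The main case is $H=\infty$. Three constants $B\ge2$, $L\ge B$ (an integer) and $\Lambda_0\ge8$ are fixed below, in this order. They depend only on $r$ and $\chi$. The available scales are
$$\mathcal T=\{2^irNh:\ i\in\mathbb N\}\cap(0,H].$$
This set is nonempty when $\Lambda_0\ge(rN)^r$.

Time is divided into stages $[s_j,s_{j+1})$ of duration $d_j$. Each has a scale $\tau_j$ and a reference $\psi_j$.

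* Stage $0$ has $s_0=0$, $\tau_0=\infty$, $\psi_0=0$ and $v=0$.
* In stage $j\ge1$ the linear law is started at $s_j$ with scale $\tau_j$. Its affine reference satisfies
$$
\psi_j(s_j)=y(s_j),\qquad\psi_j(s_j+L\tau_j)=y(s_j)-\operatorname{proj}_{[-B\varepsilon,B\varepsilon]}\big(y(s_j)\big).
$$
The reference thus makes one implicit Euler step of a relay, as in [2, 3].
* The stage is *interrupted* at the first sampling instant in $(s_j,s_j+L\tau_j]$ at which $|y-\psi_j|>\varepsilon$. Then $\tau_{j+1}$ is the largest element of $\mathcal T$ not exceeding $\min(d_j,\tau_j)/L$.
* If there is no such instant, the stage is *completed* at $s_j+L\tau_j$. Then $\tau_{j+1}$ is the largest element of $\mathcal T$ not exceeding $2\tau_j$. Stage $0$ lasts for ever unless it is interrupted.

If no element of $\mathcal T$ is small enough after an interruption, the smallest one is taken. Lemma 5 shows that this does not happen.

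Formula (9) only uses samples at which $|y-\psi_j|\le\varepsilon$. Hence, during stage $j$,
$$
|v|\le C\varepsilon\tau_j^{-r},\qquad \tau_j|\dot\psi_j|\le B\varepsilon/L\le\varepsilon, \tag{10}
$$
where the second bound is read as $\dot\psi_0=0$ when $j=0$.

**Lemma 4.** *Let $I=[t-d,t]\subset[s_j,s_{j+1}]$, with $t\in h\mathbb N$ and $rh\le d\le2\tau_j$. Then*
$$
|\sigma-\psi_j|+\sum_{l=1}^{r-1}d^l|\sigma^{(l)}|\le C_1\Big(\varepsilon+d^{r-1}\int_I|z|\Big)\quad\text{on }I,
$$
*where $C_1$ does not depend on $B$, $L$ or $\Lambda_0$.*

*Proof.* By (10), $|\sigma-\psi_j(t)|\le4\varepsilon$ at the sampling instants in $[t-d,t)$. These include the $r$ points $t-i\ell$, $1\le i\le r$, where $\ell=h\lfloor d/(rh)\rfloor\ge d/(2r)$.

Write $\sigma-\psi_j(t)$ as its Taylor polynomial of degree $r-1$ at $t$ plus a remainder $R$. For $l<r$, (5) and (10) give
$$d^l|R^{(l)}|\le d^{r-1}\int_I|\sigma^{(r)}|\le C\varepsilon+d^{r-1}\int_I|z| .$$
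Lagrange interpolation at the $r$ points gives a bound of the same form for the polynomial and its derivatives. Finally, $|\psi_j-\psi_j(t)|\le2\varepsilon$ on $I$. ∎

We now fix $B=2C_1+2$. The next lemma says that neither the noise nor the corrector's own transients can cause an interruption.

**Lemma 5.** *The constants $L$ and $\Lambda_0$ can be chosen so that the following holds. If stage $j$ is interrupted, there is an interval $I_j\subset[s_{j-1},s_{j+1}]$, with $s_{-1}=0$, such that*
$$
|I_j|\le Cd_j,\qquad\varepsilon\le Cd_j^{\,r-1}\int_{I_j}|z|. \tag{11}
$$
*Moreover $d_j\ge c(\varepsilon/\alpha)^{1/r}$ and $\min(d_j,\tau_j)/L\ge rNh$.*

*Proof.* The last two assertions follow from (11). Indeed, (5) gives $\varepsilon\le C\alpha d_j^r$, and then
$$\min(d_j,\tau_j)/L\ge d_j/L^2\ge c\Lambda_0^{1/r}h\ge rNh$$
for $\Lambda_0$ large.

We prove (11) by induction on $j$. For $j=0$, we have $\varepsilon-\nu\le|\sigma(s_1)|\le d_0^{r-1}\int_0^{s_1}|z|$. Let $j\ge1$. By the induction hypothesis, the rule for $\tau_j$ could be followed. Hence $\tau_j\le\min(2\tau_{j-1},d_{j-1})$. If stage $j-1$ was interrupted, we even have $L\tau_j\le\min(\tau_{j-1},d_{j-1})$. Let $\theta\le1/r$ be a small positive constant.

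*Case 1: $d_j\le\theta\tau_j$.* Take $I_j=[s_j-d_j/\theta,s_{j+1}]$ and $Z=d_j^{r-1}\int_{I_j}|z|$. Lemma 4 applies to $[s_j-d_j/\theta,s_j]$, which lies in stage $j-1$. It gives
$$\sum_{l=1}^{r-1}d_j^l|\sigma^{(l)}(s_j)|\le\theta C_1(\varepsilon+\theta^{1-r}Z).$$
Taylor's formula on stage $j$ and (10) now yield
$$
\varepsilon<|y-\psi_j|(s_{j+1})\le2\nu+C\theta\varepsilon+C_\theta Z .
$$
Fix $\theta$ so that $C\theta\le1/4$. Since $2\nu\le\varepsilon/4$, (11) follows.

*Case 2: $d_j>\theta\tau_j$.* Take $I_j=[\max(s_{j-1},s_j-L\tau_j),s_{j+1}]$ and $Z=\tau_j^{r-1}\int_{I_j}|z|$. Let $x^j$ be the vector of Lemma 3 for stage $j$. Its first component at $s_j$ is at most $\nu$ in absolute value. We claim that
$$
\|x^j(s_j)\|\le C(\nu+\varepsilon/L)+C_LZ, \tag{12}
$$
with $C$ independent of $L$.

If stage $j-1$ was interrupted, (12) follows from Lemma 4 on $[s_j-L\tau_j,s_j]$. If it was completed, then $\tau_{j-1}\le\tau_j\le2\tau_{j-1}$, and $I_j$ contains that stage. Lemma 4 on $[s_{j-1},s_{j-1}+\tau_{j-1}]$ gives $\|x^{j-1}(s_{j-1})\|\le C_1(\varepsilon+Z)$. Lemma 3 then gives
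$$
\|x^{j-1}(s_j)\|\le C\big(e^{-\omega L}\varepsilon+\nu+B\varepsilon/L+Z\big).
$$
Since $\|x^j(s_j)\|\le\nu+2^{r-1}\|x^{j-1}(s_j)\|$, we obtain (12) again.

Applying Lemma 3 to stage $j$, we find
$$\varepsilon<\nu+\|x^j(s_{j+1})\|\le C(\nu+\varepsilon/L)+C_LZ .$$
Choose $L$, and then $\Lambda_0$, so that $C(\nu+\varepsilon/L)\le\varepsilon/2$. As $|I_j|\le2L\tau_j$ and $\tau_j<d_j/\theta$, (11) follows. ∎

**Proposition 1.** *Under (5), for every $T$,*
$$
\operatorname{Var}^T(v)+\varepsilon^{-1/r}\int_0^T|v|^q\le C\varepsilon^{-1/r}\int_0^T|z|^q+C\varepsilon TH^{-r-1}, \tag{13}
$$
$$
|\sigma(T)|\le C\varepsilon\ln\Big(2+\frac{\min(T,H)}{\ell_0}\Big). \tag{14}
$$
*Moreover $|v|\le C\alpha$, and $|dv|(I)\le C\alpha$ for every interval with $|I|\le\ell_0$.*

*Proof.* In stage $j\ge1$, the signal $v$ is constant on each of at most $NL$ blocks and obeys (10). The stage therefore contributes at most $C\varepsilon\tau_j^{-r}$ to the left side of (13). We sum over the stages with $s_j\le T$.

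Since $d_{j-1}\ge\tau_j$, at most $2T/H$ of them have $\tau_j>H/2$. They account for the last term of (13).

For any other stage $j$, let $i<j$ be the last interrupted stage before it. Then $\tau_j=2^{j-i-1}\tau_{i+1}$ and $2\tau_{i+1}>d_i/L^2$. These stages contribute at most $C\sum_i\varepsilon d_i^{-r}$, where $i$ runs over the stages interrupted by time $T$. Hölder's inequality in (11) gives $\varepsilon^q\le Cd_i^r\int_{I_i}|z|^q$, that is,
$$
\varepsilon d_i^{-r}\le C\varepsilon^{-1/r}\int_{I_i}|z|^q .
$$
Almost every time lies in at most two of the intervals $I_i$. This proves (13).

Completions do not decrease the scale. By Lemma 5, all $\tau_j$ and $d_j$ are therefore at least $c(\varepsilon/\alpha)^{1/r}\ge c\ell_0$. With (10), this gives the last two assertions.

For (14), note that every stage lasts at least $rh$. We may also assume $\Lambda_0\ge2\chi r^r$. Lemma 4 with $d=rh$ then gives $|\sigma-\psi_j|\le2C_1\varepsilon$ on the whole of $[s_j,s_{j+1}]$. Put $Y_j=|y(s_j)|$. Then $Y_1\le(B-1)\varepsilon$, and $|\psi_j|\le Y_j$ during stage $j$. For $j\ge1$:

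* after an interruption, $Y_{j+1}\le Y_j+(B-1)\varepsilon$ and $\tau_{j+1}\le\tau_j/2$;
* after a completion, $Y_{j+1}\le\max(Y_j-(B-1)\varepsilon,\varepsilon)$ and $\tau_{j+1}\le2\tau_j$.

If $j\ge1$ and $s_j\le T$, then $\tau_j\le\bar\tau:=\min(T,H)$. Induction on $j$ gives
$$Y_j\le(B-1)\varepsilon\big(1+\log_2(\bar\tau/\tau_j)\big).$$
Since $\tau_j\ge c\ell_0$, (14) follows. ∎

## 4 Closed-loop properties

### 4.1 Variation and accuracy

We now apply $u=v-p$, with $p$ from Section 2 and $v$ from Section 3.

**Theorem 1.** *There is $\Lambda=\Lambda(r,\chi)$ with the following property. Let $h\le\ell_0$, $1<\rho\le2$, $\varepsilon=\Lambda\nu(\rho-1)^{-r}$ and $(\varepsilon/\alpha)^{1/r}\le H\le\infty$. For all admissible data and all $T\ge0$, the closed loop (1) satisfies*
$$
\operatorname{Var}^T(u)\le\rho\operatorname{Var}^T(\xi)+C\varepsilon TH^{-r-1}, \tag{15}
$$
$$
|\sigma(T)|\le\frac{C\nu}{(\rho-1)^r}\ln\Big(2+\frac{\min(T,H)}{\ell_0}\Big). \tag{16}
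$$
*Moreover $|u|\le C\alpha$, and $|du|(I)\le C_2\alpha$ whenever $|I|\le\ell_0$, with $C_2=C_2(r,\chi)$.*

*If $H=\infty$, the controller depends only on $r,\chi,\rho,\nu,h$. It is then $(\rho,0)$-chattering-free on every horizon, and*
$$
\int_0^T|u+\xi|^q\le C\nu^{1/r}\operatorname{Var}^T(\xi). \tag{17}
$$

*Proof.* By Lemma 2, Proposition 1 applies along every closed-loop trajectory as soon as $\Lambda\ge\Lambda_0$. Inserting (6) in (13) gives
$$
\operatorname{Var}^T(v)\le C\Lambda^{-1/r}(\rho-1)\big(\operatorname{Var}^T(\xi)+\operatorname{Var}^T(v)\big)+C\varepsilon TH^{-r-1},
$$
with $C$ independent of $\Lambda$. The left side is finite because $v$ is a sampled signal. Choose $\Lambda$ so that $C\Lambda^{-1/r}\le1/2$. Then
$$\operatorname{Var}^T(v)\le(\rho-1)\operatorname{Var}^T(\xi)+2C\varepsilon TH^{-r-1},$$
and Lemma 1 gives (15). Inequality (16) is (14).

Each change of $p$ has size $\nu\ell^{-r}\le2\alpha$, so it occurs at least $r\ell\ge\ell_0/2$ after the previous one. Together with Lemma 1 and Proposition 1, this bounds $|u|$ and $|du|(I)$. Finally $|u+\xi|\le|\sigma^{(r)}|\le\chi^2|v|+|z|$, so (17) follows from (13) and (6). ∎

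**Remark 1.** Fix an admissible $\xi$ that is continuous at $T$. Let the timestep and the noise amplitude tend to zero at arbitrary relative rates. Take for $\nu$ the larger of that amplitude and $\alpha h^r$, and set $\rho=1+1/\ln(1/\nu)$ and $H=\infty$. Then $\sigma\to0$ uniformly on $[0,T]$, and $u\to-\xi$ in $L^q(0,T)$. By (15) and the lower semicontinuity of the variation, $\operatorname{Var}^T(u)\to\operatorname{Var}^T(\xi)$. The convergence of the variation studied in [3] can thus be achieved with noise, an unknown gain and any relative degree.

**Remark 2.** The estimates hold trajectory by trajectory, so $g$ and $\xi$ may depend on a plant state. Consider the system $\dot x=Ax+B(u+\xi)$ of [3], in the matrix notation of that paper, with $Cx(0)=0$ and a known invertible $CB$. Each component of $(CB)^{-1}Cx$ obeys (1) with $r=1$ and $g=1$. Its disturbance is the corresponding component of $\xi+(CB)^{-1}CAx$. Theorem 1 applies to each input channel as long as these data are admissible.

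### 4.2 Comparison with anticipative inputs

A small, rapidly oscillating disturbance has a large variation, although it needs no compensation. The controller does not pay for such oscillations.

**Proposition 2.** *Use the controller of Theorem 1 with $H=\infty$. Let $1\le g\le\chi$ and $|n|\le\nu/2$, let $\xi$ be locally integrable, and allow any initial state. Let $u^*$ be any input of bounded variation with $|u^*|\le\alpha$, possibly chosen with full knowledge of $g$ and $\xi$. Suppose that its response $\sigma^*$ from the same state satisfies $|\sigma^*|\le\nu/2$ on $[0,T]$. Then (16) holds and*
$$\operatorname{Var}^T(u)\le\rho\operatorname{Var}^T(u^*).$$

*Proof.* The difference $\sigma-\sigma^*$ has zero initial state and satisfies $(\sigma-\sigma^*)^{(r)}=g(u-u^*)$. The measurement is $y=(\sigma-\sigma^*)+(\sigma^*+n)$. On $[0,T]$ this is (1) with the admissible data $(g,-u^*,\sigma^*+n)$. Apply Theorem 1. ∎

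### 4.3 Unmodelled actuator dynamics

Replace $u$ in the first line of (1) by $u_a(t)=\int u(t-s)\,dm(s)$. Here $m$ is an unknown finite signed measure on $[0,\infty)$ with total mass $1$ and $\int s\,d|m|(s)\le\delta$. This covers delays and stable proper rational actuators with unit static gain.

**Proposition 3.** *Use the controller of Theorem 1 with $H=\infty$. Let the data be admissible, with $|\xi|\le\alpha/2$ and $|n|\le\nu/2$. There is $c=c(r,\chi)>0$ such that, if $\delta\le c(\rho-1)\ell_0$, then for all $T$ the bound (16) holds and*
$$\operatorname{Var}^T(u)\le(2\rho-1)\operatorname{Var}^T(\xi).$$

*Proof.* We argue by induction on the sampling instant $t$. Suppose that $|du|(I)\le C_2\alpha$ for all intervals $I\subset(-\infty,t)$ with $|I|\le\ell_0$. This is true for $t=0$. Let $w=(u_a-u)\mathbf 1_{[0,t)}$. For an interval $I\subset[0,t)$, Fubini's theorem gives
$$
\int_I|w|\le\int d|m|(s)\int_0^s|du|(I-s')\,ds' .
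$$
Hence $\int|w|\le\delta\operatorname{Var}^t(u)$, and $\int_I|w|\le C_2\alpha\delta$ on each cell $I=[i\ell_0,(i+1)\ell_0)$.

On each cell, let $\tilde w$ be the orthogonal projection of $w$ onto the polynomials of degree less than $r$ in $L^2(I,g\,dt)$. Then
$$
c\,\ell_0\sup_I|\tilde w|^2\le\int_Ig\tilde w^2=\int_Igw\tilde w\le\chi\sup_I|\tilde w|\int_I|w| .
$$
So the supremum and the variation of $\tilde w\mathbf 1_I$ are at most $C\ell_0^{-1}\int_I|w|$.

Let $n'$ be the $r$-fold primitive of $g(w-\tilde w)$ with zero initial state. By orthogonality, $n'$ and its first $r-1$ derivatives vanish at the ends of every cell. Thus $|n'|\le C\ell_0^{r-1}\alpha\delta=C\nu\delta/\ell_0$.

For $c$ small we have $|\tilde w|\le\alpha/2$ and $|n'|\le\nu/2$. On $[0,t]$, the function $\sigma-n'$ then solves (1) with the admissible data $(g,\xi+\tilde w,n+n')$ and the same measurements. Theorem 1 gives the induction hypothesis at $t+h$, the bound (16) up to time $t$, and
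$$
\operatorname{Var}^t(u)\le\rho\operatorname{Var}^t(\xi)+C\delta\ell_0^{-1}\operatorname{Var}^t(u).
$$
Choose $c$ so that $C\delta/\ell_0\le(\rho-1)/3\le(\rho-1)/(2\rho-1)$. The variation bound follows at sampling instants, hence at all times. ∎

## 5 Performance limits

### 5.1 The compromise between input and output chattering

A controller cannot rule out that a growing disturbance stopped growing a moment ago, with noise hiding the change. If it must not chatter, it has to lag behind. The following disturbances exploit this lag at every time scale. Put $\phi(z)=\sum_{i>r}z^i/i$.

**Lemma 6.** *Let $a,S>0$, $0<x<1$ and $f(t)=a(r-1)!\,(S-t)^{-r}$ on $[0,S)$. For $t\in[0,S)$, set*
$$s(t)=\max\big(0,\,S-(S-t)/x\big),\qquad f_t=f(\min(\cdot,s(t))).$$
*The final value of $f_t$ is $\max(f(0),x^rf(t))$. The $r$-fold primitive $F_t$ of $f-f_t$ with zero initial state satisfies $0\le F_t\le a\phi(1-x)$ on $[0,t]$. For $g=1$, the disturbance–noise pairs $(f,n)$ and $(f_t,n+F_t)$ produce the same input on $[0,t]$, for any controller and any common past.*

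*Proof.* The first assertion is immediate. The function $f$ is the $r$-th derivative of $-a\ln(S-\cdot)$. With $s=s(t)$, the function $F_t$ vanishes up to $s$. For $t'\in[s,t]$ it is the Taylor remainder $a\phi((t'-s)/(S-s))$, whose argument is at most $1-x$. The two runs have the same measurements by induction on the samples. ∎

Define
$$
Q=\frac{\alpha}{\alpha+b}\cdot\frac{T}{\ell_0}.
$$

**Theorem 2.** *Let $h\le\ell_0$, $\rho>1$ and $b\ge0$. There is $Q_0=Q_0(r,\chi,\rho)$ such that, for $Q\ge Q_0$,*
$$
c\,\frac{\nu\ln Q}{(\rho-1)^r}\le E(\rho,b,T)\le C\,\frac{\nu\ln Q}{(\rho-1)^r}\qquad\text{if }\rho\le2,
$$
$$
c\,\frac{\nu\ln Q}{\ln\rho}\le E(\rho,b,T)\le C\,\nu\ln Q\qquad\text{if }\rho\ge2 .
$$

*Proof. Upper bounds.* It suffices to treat $\rho\le2$. If $b\le\alpha$, use Theorem 1 with $H=\infty$ and note that $T/\ell_0\le2Q$. If $b>\alpha$, take $H=Q\ell_0$, which is allowed for large $Q$. The last term of (15) is then $C(\varepsilon/\nu)(\alpha+b)Q^{-r}$, and this is at most $b$ for large $Q$.

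*Lower bounds.* Take $g=1$ and set
$$
x=\rho^{-3/r},\qquad a=\frac{\nu}{\phi(1-x)},\qquad\vartheta=\frac1{r+3},\qquad S=\ell_0Q^{\vartheta},\qquad R=\ell_0Q^{2\vartheta}.
$$
Let $\ell_1=(a(r-1)!/\alpha)^{1/r}$ and $S_1=S-\ell_1$, so that $f(S_1)=\alpha$. Let $\ell=(xS-\ell_1)/r$. The ratio $\ell_1/\ell_0$ depends only on $r$ and $\rho$. Hence, for large $Q$, we have $\ell>\ell_1$ and $2S\le R\le T$, and $\ln(\ell/\ell_1)\sim\vartheta\ln Q$.

Suppose that a $(\rho,b)$-chattering-free controller has accuracy
$$
E<4^{-r}(1-\rho^{-1})\,a\ln(\ell/\ell_1). \tag{18}
$$
We construct admissible data in $\lfloor T/R\rfloor$ successive rounds of length $R$, and continue them by zero. Within a round, time is counted from its start.

First try the continuation $\xi=f$, $n=0$ on $[0,S_1]$. Assume that $-u\le\rho^{-1}f$ on $[(1-x)S,S_1]$, an interval of length $r\ell$. Then $\sigma^{(r)}\ge(1-\rho^{-1})f>0$ there. Keeping in (2) only the part where $\theta_1+\dots+\theta_r\le\ell$, we get
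$$
2^rE\ge\nabla^r_\ell\sigma(S_1)\ge(1-\rho^{-1})\,a\int_0^\ell\frac{\theta^{r-1}\,d\theta}{(\theta+\ell_1)^r}\ge2^{-r}(1-\rho^{-1})\,a\ln\frac{\ell}{\ell_1}.
$$
This contradicts (18). So there is $t\in[(1-x)S,S_1]$ with
$$-u(t)>\rho^{-1}f(t)=\rho^2M,\qquad M:=x^rf(t)\ge f(0).$$

The actual data of the round are $\xi=f_t$ on $[0,S)$ and $\xi=0$ on $[S,R)$. The noise is $F_t$ on $[0,t]$ and zero afterwards. By Lemma 6 these data are admissible, and $u(t)$ is unchanged.

On $[R/2,R)$ we have $\sigma^{(r)}=u$. By (2) with step $R/(2r)$, there is a time in this interval at which $-u\le(4r)^rE/R^r$. Since $R=SQ^\vartheta$, (18) shows that this is at most $\frac12(\rho^2-\rho)f(0)$ for large $Q$.

In each round, $\xi$ has variation $2M$. Meanwhile $-u$ rises above $\rho^2M$ and falls back to $\frac12(\rho^2-\rho)f(0)$ or less. Before the first round, $u=0$. Therefore
$$
b\ge\operatorname{Var}^T(u)-\rho\operatorname{Var}^T(\xi)\ge\Big\lfloor\frac TR\Big\rfloor(\rho^2-\rho)f(0)\ge c_{r,\rho}\,(\alpha+b)\,Q^{1-(r+2)\vartheta}.
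$$
The exponent equals $\vartheta>0$, so this is impossible for large $Q$.

Thus (18) fails, and $E\ge c\,(1-\rho^{-1})\,\nu\ln Q/\phi(1-x)$. To conclude, note that
$$\phi(1-x)\le(1-x)^r\ln(1/x)\le3\min(1,3\ln\rho)^r\ln\rho,$$
and that $\ln\rho\le\rho-1$. ∎

**Remark 3.** Take $b=\beta T$ and let $T\to\infty$, so that $Q\to\alpha/(\beta\ell_0)$. The number $\beta$ is the excess chattering per unit time. Fix $\rho\le2$ and a band $|\sigma|\le E$ to be kept for ever, with $E/\nu$ large. By Theorems 1 and 2, the least possible $\beta$ satisfies
$$
\frac{\alpha}{\ell_0}\,e^{-C(\rho-1)^rE/\nu}\ \le\ \beta\ \le\ \frac{\alpha}{\ell_0}\,e^{-c(\rho-1)^rE/\nu}.
$$
The excess can be made exponentially small in the width of the band, but it cannot be made zero.

### 5.2 The limiting case $\rho=1$

Without noise, the implicit controller of Section 1 has ratio exactly $1$. This ratio remains achievable with noise, but the accuracy drops to order $\nu^{1/(r+1)}$.

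**Proposition 4.** *Let $h\le\ell_0\le T$, and restrict the admissible data to those with $\operatorname{Var}^T(\xi)\le\alpha$. Then $E(1,0,T)$ lies between two constant multiples of $\nu^{1/(r+1)}(\alpha T^r)^{r/(r+1)}$.*

*Proof.* Take $v=0$ and $u=-p$. Lemma 1 gives the variation bound. By (5), $\sigma^{(r)}=z$. Hölder's inequality and (6) then give
$$|\sigma|\le T^{r-1}\,T^{1/(r+1)}\big(C\nu^{1/r}\alpha\big)^{r/(r+1)}\quad\text{on }[0,T],$$
which is the upper bound.

Conversely, take $g=1$, $n=0$, $\xi(t)=\alpha t/T$ and $d=(\nu T/\alpha)^{1/(r+1)}\le T$. Freeze the ramp at time $(t-d)^+$. Its $r$-fold primitive changes by at most $\alpha d^{r+1}/T=\nu$ on $[0,t]$, so admissible noise can hide the change. Any $(1,0)$-chattering-free controller therefore has $|u(t)|\le\alpha(t-d)^+/T$. Hence $\sigma^{(r)}(t)\ge\alpha\min(t,d)/T\ge\alpha d\,t/T^2$, and $\sigma(T)\ge\alpha d\,T^{r-1}/(r+1)!$. This is the lower bound. ∎

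### 5.3 The exact constant for relative degree one

Let $r=\chi=1$ and $\rho>1$. Put $\kappa=(\rho+1)/2$, and let $\lambda$ be the positive root of
$$
\frac{e^\lambda-1}{\lambda}=\kappa .
$$
In this case a much simpler controller is asymptotically optimal. At sampling instants it computes $w(t)=y(t)-\int_0^tu$, which equals $\int_0^t\xi+n(t)$.

Split the sampling instants into maximal runs on which $y\ge0$ or $y<0$. Consider a run with $y\ge0$ that starts at $t_0$. Let $p_0$ be the previous value of $p$, which is initially $0$. During the run, set
$$
p(t)=\max\Big\{p_0,\ \max_{t_0\le t_1<t_2\le t}\frac{w(t_2)-w(t_1)-2\nu}{t_2-t_1}\Big\},\qquad u(t)=-p_0-\kappa\big(p(t)-p_0\big), \tag{19}
$$
where $t_1,t_2$ are sampling instants and $p(t_0)=p_0$. On runs with $y<0$, replace both maxima by minima and $-2\nu$ by $+2\nu$.

**Theorem 3.** *Let $r=\chi=1$ and fix $\rho>1$. The controller (19) is $(\rho,0)$-chattering-free on every horizon. As $\alpha T/\nu\to\infty$, uniformly in $h\le\nu/\alpha$, both its accuracy and $E(\rho,0,T)$ are equal to*
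$$
\Big(\frac2\lambda+o(1)\Big)\,\nu\ln\frac{\alpha T}{\nu}.
$$

For $\rho=2$, for instance, $2/\lambda\approx2.62$.

*Proof. Variation.* Consider a run, truncated at $T$ if necessary. On it $p$ is monotone. If $p$ moves, its final value lies between $p_0$ and a value taken by $\xi$ during the run. As in (4), this gives $|p|\le\alpha$ and $\operatorname{Var}^T(p)\le\operatorname{Var}^T(\xi)$.

If $p$ moves by $\Delta$ during a run, then $u$ moves by $\kappa\Delta$ during the run and by $(\kappa-1)\Delta$ at the start of the next one. Hence $\operatorname{Var}^T(u)\le\rho\operatorname{Var}^T(\xi)$. Also $|u|\le\alpha+2(\kappa-1)\alpha=\rho\alpha$.

*Accuracy.* Over one period $\sigma$ changes by at most $(\rho+1)\nu$. By symmetry it suffices to bound $y(t)$ for $t\le T$ in a run with $y\ge0$. At the start of the run, $y(t_0)\le(\rho+3)\nu$. Let $\pi=p-p_0$, which is nondecreasing and lies in $[0,2\alpha]$. With sums taken over sampling instants,
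$$
y(t)-y(t_0)=w(t)-w(t_0)-p_0(t-t_0)-\kappa h\sum_{t_0\le s<t}\pi(s). \tag{20}
$$

For $U\in[0,1)$, round $\pi(s)+\nu/T$ up to the nearest number $\pi_U(s)$ of the form $e^{\lambda(i+U)}$, $i\in\mathbb Z$. By the definition of $\lambda$, the mean of $\pi_U(s)$ over $U$ is $\kappa(\pi(s)+\nu/T)$. For each $U$, the sequence $\pi_U$ is nondecreasing and takes at most $N_0=2+\lambda^{-1}\ln(1+2\alpha T/\nu)$ values.

Split the sampling instants of $(t_0,t]$ into maximal groups $(t_1,t_2]$ on which $\pi_U$ is constant. On each group, (19) gives
$$
w(t_2)-w(t_1)-p_0(t_2-t_1)\le2\nu+h\sum_{t_1<s\le t_2}\pi_U(s).
$$
Sum over the groups, average over $U$, and insert the result in (20). The sums of $\pi$ cancel except for one term, so
$$
y(t)\le y(t_0)+2\nu N_0+\kappa h\pi(t)+\kappa\nu\le\frac{2\nu}\lambda\ln\Big(1+\frac{2\alpha T}\nu\Big)+C_\rho\nu .
$$

*Lower bound.* Let any $(\rho,0)$-chattering-free controller have accuracy $E<\infty$. In Lemma 6 take $S=\delta T$ with $0<\delta\le1/2$, and
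$$x=e^{-\lambda},\qquad a=\frac{2\nu}{\phi(1-x)}=\frac{2\nu}{\lambda-1+x}.$$
Let $S_1=S-a/\alpha$, which is positive when $\alpha T/\nu$ is large. Run the system with $\xi=f$ and $n=-\nu$ on $[0,S_1]$.

For $t\le S_1$, the same value $u(t)$ occurs for the disturbance $f_t$ with the admissible noise $-\nu+F_t$ on $[0,t]$, continued by zero. That disturbance has variation $M=\max(f(0),xf(t))$ and equals $M$ on $[T/2,T]$. In this second run, $|\sigma|\le E$ forces $-u\le M+4E/T$ at some time in $[T/2,T]$. The variation bound then gives $\rho M\ge-2u(t)-M-4E/T$. Therefore
$$
-u(t)\le\kappa xf(t)+\kappa f(0)+2E/T .
$$
Integrating the first run over $[0,S_1]$ yields
$$
E\ge\sigma(S_1)\ge(1-\kappa x)\,a\ln\frac{\alpha\delta T}{a}-\kappa a-2\delta E .
$$
Since $1-\kappa x=(\lambda-1+x)/\lambda$, we have $(1-\kappa x)a=2\nu/\lambda$. Let $\alpha T/\nu\to\infty$, and then $\delta\to0$. ∎

## 6 Conclusion

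For the system (1) with a known noise bound and $\alpha h^r\le\nu$, the variation of the input can be kept arbitrarily close to that of the equivalent control. This holds for every relative degree and an unknown time-varying gain, and it survives sufficiently fast linear actuators. The optimal accuracy under this requirement has been determined up to constants for $1<\rho\le2$ on long horizons, and with its exact leading constant for $r=\chi=1$.

The results concern the sliding phase, with one input or with decoupled inputs. The constants in Theorem 1 have not been optimized, and no numerical study is included. Three questions remain open: coupled inputs with an uncertain gain matrix, the exact constant for $r\ge2$, and the optimal accuracy when the noise is much smaller than $\alpha h^r$.
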